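# Universal dense encodings on half the qubits, and their cost in depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum circuit can be a universal approximator of functions of $m$ variables while accessing its argument through a single fixed gate. Pérez-Salinas, Yaghubi Rad, Barthe and Dunjko achieve this with a gate on $2m$ levels, two uses of which reproduce the single-qubit rotation by any coordinate. We ask how far this dimension can be lowered, and how many uses are then needed. For large $m$ and every $2\sqrt m\le d\le m$, we construct a continuous encoding on $d$ levels that reproduces each rotation exactly with $O(\sqrt{m/d})$ uses, without ancillas or inverse gates. Allowing approximation, $d=(1+o(1))\sqrt m$ levels suffice, while continuous encodings need $d\ge\sqrt m$. At a dimension $d=(1+\Theta(1/\log m))\sqrt m$, we prove that the optimal number of uses at error $1/3$ is $m^{1/4}$ up to logarithmic factors. The lower bound covers all continuous encodings and arbitrary quantum algorithms. For $\Lambda$-Lipschitz encodings with $\Lambda\le\sqrt{m/d}$, the optimum is $m/(d\Lambda)$ up to one logarithmic factor, throughout $2\sqrt m\le d\le m$.

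## Introduction

Re-uploading circuits represent functions by alternating trainable gates with gates that depend on the argument $x\in[0,1]^m$ [2, 3]. An encoding gate is called fixed if it depends on nothing but $x$. Early universality results for fixed encodings used at least one qubit per coordinate [3].

Pérez-Salinas et al. [1] removed this requirement in two ways. One qubit suffices if each coordinate has its own gate. If a single gate must carry the whole argument, $\log_2m+O(1)$ qubits suffice. This second, dense, construction is diagonal, and it is universal because it simulates the single-qubit one. We call the number of uses of the dense gate needed to simulate one single-qubit upload its *overhead*.

A diagonal gate on $d$ levels has $d$ degrees of freedom, whereas a general unitary has $d^2$. Dimension counting therefore leaves room to halve the number of qubits. It does not say whether individual coordinates remain accessible, or at what cost.

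In this work we construct such encodings and prove lower bounds on their overhead, see Table I. In the construction, each qubit removed multiplies the overhead by $\sqrt2$, until half of the qubits are left. At that point the overhead is optimal up to logarithmic factors. Encodings with a bounded Lipschitz constant must pay a factor $2$ per qubit instead.

| Reference | Levels $d$ | Encoding | Overhead |
|---|---|---|---|
| [1], Theorem 2 | $2m$ | diagonal | $2$, exact |
| [1], Appendix | $m+1$ | diagonal | $O(m^2)$, exact |
| Theorem 1 | $2\sqrt m\le d\le m$ | continuous | $O(\sqrt{m/d})$, exact |
| Corollary 1(a) | $(1+\Theta(1/\log m))\sqrt m$ | best continuous | $\tilde\Theta(m^{1/4})$, error $1/3$ |
| Corollary 1(b) | $2\sqrt m\le d\le m$ | best $\Lambda$-Lipschitz, $\Lambda\le\sqrt{m/d}$ | $\tilde\Theta(m/(d\Lambda))$, exact |
| Theorem 2 | $d<\sqrt m$ | any continuous | not universal |

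*Table I. Width and overhead of dense encodings for large $m$. The tilde hides logarithmic factors.*

## Background on dense encodings

Let $g(t)=e^{i\pi t\sigma_z/2}$. Consider single-qubit circuits $U(x)$ made of constant gates and of $g(x_1),\dots,g(x_m)$. Their amplitudes $\langle0|U(x)|0\rangle$ uniformly approximate every continuous $f:[0,1]^m\to\mathbb C$ with $|f|\le1$, see [1, Theorem 1] and [4, Corollary 14]. This is what we mean by universality. Following [4], we use half the frequency of [1], since $e^{i\pi t\sigma_z}$ takes the same value up to sign at $t=0$ and $t=1$.

In this normalization the dense gate of [1] is $\sum_k|k\rangle\langle k|\otimes g(x_k/2)$. Two uses of it, interleaved with permutations, give $g(x_k)\oplus I$. A variant in [1] acts on $m+1$ levels and has overhead $O(m^2)$.

Later work has improved the depth for given encodings. Liu and Pira [4] bound the cost of replacing tunable gates by fixed ones, including the dense gate above. Jing et al. [5] obtain optimal query counts for normalized multivariate polynomials, using one signal gate per variable and ancillas.

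Closest to our question is the Hamiltonian embedding of Wang et al. [6], which writes $\Theta(d^2)$ numbers into a generator on $d$ levels and is studied numerically. Compression with quantum retrieval has been analyzed when the memory is a bit string behind a standard oracle [7]. We are not aware of earlier bounds on the optimal overhead of gates with $d\ll m$ levels.

## Overhead in parameterized quantum circuits

Throughout, $\|\cdot\|$ is the operator norm of a matrix or the Euclidean norm of a vector, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

**Definition 1 (Encoding and overhead).** An *encoding* is a continuous map $V:[0,1]^m\to U(d)$. It is $\Lambda$-Lipschitz if $\|V(x)-V(y)\|\le\Lambda\max_k|x_k-y_k|$. A circuit of depth $L$ is
$$U(x)=R_LV(x)R_{L-1}\cdots R_1V(x)R_0,$$
with $R_j\in U(d)$ independent of $x$. The *overhead* $L_\varepsilon(V)$ is the least $L$ such that, for each $k$, some circuit $U_k$ of depth at most $L$ satisfies
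$$\sup_x\|U_k(x)-g(x_k)\oplus I_{d-2}\|\le\varepsilon .$$

These circuits have no ancillas and no access to inverse or controlled encoding gates. A single-qubit circuit with $T$ uploads is simulated to error $\varepsilon$ in depth $T\,L_{\varepsilon/T}(V)$. Hence $V$ is universal whenever $L_\varepsilon(V)$ is finite for all $\varepsilon>0$.

Our lower bounds hold for an easier task and a stronger model.

**Definition 2 (Readability).** Consider a quantum circuit with arbitrary ancillas that makes at most $L$ calls to a unitary $W\in U(d)$ or its inverse, possibly controlled. An *$L$-query readout* $p(W)$ is an acceptance probability of such a circuit, or the real or imaginary part of one of its amplitudes. An encoding is *$L$-readable* if there are $L$-query readouts $p_1,\dots,p_m$ such that, for all $x\in[0,1]^m$,
$$p_k(V(x))\le\tfrac13\ \text{ if }x_k=0,\qquad p_k(V(x))\ge\tfrac23\ \text{ if }x_k=1 .$$

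If $L_{1/3}(V)\le L$, then $V$ is $L$-readable, with $p_k=\operatorname{Im}\langle0|U_k|0\rangle$. Every universal encoding is $L$-readable for some $L$, since it approximates the functions $f(x)=x_k$.

## Results

Our first result is the construction.

**Theorem 1.** Let $0<\eta\le1/2$ and $200\eta^{-3}\le d\le m$, and put $B=\sqrt{m/d}$.

(a) If $m\le(1-\eta)d^2/2$, there is an encoding on $d$ levels with $L_0(V)\le C\eta^{-9}B$.

(b) If $m\le(1-\eta)d^2$, there is an encoding on $d$ levels with $L_\varepsilon(V)\le C\eta^{-9}B\log(2/\varepsilon)$ for all $0<\varepsilon\le1$.

(c) For any $0<\Lambda\le\sqrt{m/d}$, both statements hold with a $\Lambda$-Lipschitz encoding if instead $B=\frac{m}{d\Lambda}\log\frac{2m}{d}$.

All these encodings are universal. Taking $\eta=1/2$ in (a) shows that, for large $m$, a gate on $\lceil\frac12\log_2m\rceil+1$ qubits simulates every single-qubit circuit exactly, with overhead $O(m^{1/4})$.

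We sketch the proof for $m$ of order $d^2$, with details in Appendix B. A phase stored in a matrix element of modulus $\gamma$ can be retrieved by amplitude amplification [12, 13] with $O(1/\gamma)$ calls. Writing the data directly into the entries forces $\gamma=O(1/d)$, because the all-ones matrix has norm $d$.

We reach $\gamma$ of order $1/\sqrt d$ for *every* input by prescribing each column only on its own random subspace. The remaining freedom is used to cancel large singular values. This is a matrix version of Kashin's representation [8], related to the nuclear-norm quotient property of [10]. We adapt the truncation iteration of Lyubarskii and Vershynin [9], and our subspaces are a metric analogue of subspace designs [11].

Amplitude amplification also needs $V^{-1}$. We obtain it by completing the data to a unitary with $V(x)^J=I$, at a loss of a fraction $1/J$ of the degrees of freedom.

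Our second result limits every possible construction.

**Theorem 2.** Let $V:[0,1]^m\to U(d)$ be an $L$-readable encoding.

(a) Then $d^2\ge m$ and
$$L\ \ge\ \frac1{400}\Big(\frac md\Big)^{m/(2d^2)} .$$

(b) If $V$ is $\Lambda$-Lipschitz, then $L\ge m/(6d\Lambda)$.

The proof is in Appendix C. Part (a) assumes only continuity, so the image of $V$ may be folded arbitrarily. We therefore study the readouts instead. Continuity forces their joint image to contain a cube of side $1/3$. On the other hand, they are polynomials of low degree [15] with small gradients [14], and this bounds the volume of their image. The volume estimate follows the approach of quantitative Sard theory [16], with a count of critical points sharp enough to give the correct exponent.

Part (a) shows that $\frac12\log_2m+O(1)$ qubits always force an overhead $m^{\Omega(1)}$. Part (b) applies to time evolutions $V(x)=\exp(i\sum_kx_kH_k)$ with $\|\sum_kx_kH_k\|\le E$ on the cube, since these are $2E$-Lipschitz. For $E=O(1)$ and $d=O(\sqrt m)$ they need $\Omega(\sqrt m)$ calls, quadratically more than the encoding of Theorem 1.

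The two theorems match in the following regimes.

**Corollary 1.** Let $m$ be sufficiently large.

(a) For $d=\big\lceil\sqrt{m/(1-1/\ln m)}\,\big\rceil$, the minimum over all encodings on $d$ levels satisfies
$$c\,m^{1/4}\le\min_VL_{1/3}(V)\le C\,m^{1/4}\log^9m .$$

(b) For $2\sqrt m\le d\le m$, $0<\Lambda\le\sqrt{m/d}$ and $0\le\varepsilon\le1/3$, the minimum over all $\Lambda$-Lipschitz encodings on $d$ levels satisfies
$$\frac{m}{6d\Lambda}\le\min_VL_\varepsilon(V)\le C\,\frac{m}{d\Lambda}\log\frac{2m}{d}.$$

The proof is in Appendix D.

## Conclusions

The number of qubits in the dense construction of [1] can be halved, and no continuous encoding does better than that by more than an additive constant. Near the minimal dimension, the price is an overhead of $m^{1/4}$ up to logarithms. Conversely, Theorem 2(b) shows that the $\Theta(m)$ levels of [1] are necessary if both the overhead and the Lipschitz constant are to remain bounded.

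As in [1], depth counts uses of the encoding gate, and the trainable gates are arbitrary. Our encodings are independent of the target function and of the accuracy. They are nonlinear in $x$ and rely on one random choice of subspaces, and we have not counted the cost of synthesizing $V(x)$.

One gap remains. Without a Lipschitz bound, our upper and lower bounds do not match at intermediate dimensions, such as $d=m^{3/4}$ or even $d=2\sqrt m$. We conjecture that $\sqrt{m/d}$ is optimal there too, up to logarithmic factors.

# Appendix

## A. Relevant theorems

Besides Sard's theorem, Rademacher's theorem and the area formula, we use four known results.

**Theorem 3 (Gaussian matrices [17, Theorem II.13]).** Let $G$ be a $p\times q$ matrix of independent standard real Gaussians, with $p\ge q$, and let $t\ge0$. Each of the events $\|G\|>\sqrt p+\sqrt q+t$ and $\sigma_{\min}(G)<\sqrt p-\sqrt q-t$ has probability at most $e^{-t^2/2}$.

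**Theorem 4 (Signal processing [13, Corollaries 8 and 10, Lemma 25]).** Let
$$F(\rho)=\begin{pmatrix}\rho&\sqrt{1-\rho^2}\\ \sqrt{1-\rho^2}&-\rho\end{pmatrix}.$$
For $0<\gamma\le1$ and $0<\varepsilon<1/2$ there are an odd $N=O(\gamma^{-1}\log(1/\varepsilon))$ and real phases $\phi_j$ such that the top-left entry of $\prod_{j=1}^Ne^{i\phi_j\sigma_z}F(\rho)$ has real part at least $1-\varepsilon$ for all $\rho\in[\gamma,1]$.

**Theorem 5 (Bihomogeneous Bézout bound [18]).** Consider $p+q$ polynomial equations in $(w,\lambda)\in\mathbb C^p\times\mathbb C^q$, the $j$-th of degree at most $a_j$ in $w$ and $b_j$ in $\lambda$. The number of solutions with invertible Jacobian is at most the coefficient of $\alpha^p\beta^q$ in $\prod_j(a_j\alpha+b_j\beta)$.

**Theorem 6 (Poincaré–Miranda [19]).** Let $f:[0,1]^m\to\mathbb R^m$ be continuous. If $f_k\le0$ on the face $x_k=0$ and $f_k\ge0$ on the face $x_k=1$ for every $k$, then $f$ has a zero.

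## B. Proof of Theorem 1

We pack the data into a matrix of small norm (Lemmas 1 and 2), complete it to a unitary of finite order (Lemma 3), and read it back (Lemma 4).

Fix integers $J\ge2$ and $r\ge1$, and set
$$b=Jr,\qquad s=b-r,\qquad K=1000J^2,\qquad \delta=\frac1{12\sqrt J}.$$
Call two subspaces $E,\mathcal W\subset\mathbb R^b$ *close* if their orthogonal projections satisfy $\|P_EP_{\mathcal W}\|^2>1-\delta^2$. They are not close exactly when every unit vector of one is at distance at least $\delta$ from the other.

**Lemma 1.** There are subspaces $E_1,\dots,E_b\subset\mathbb R^b$ of dimension $s$ such that every subspace $\mathcal W$ is close to at most $K\dim\mathcal W$ of them.

*Proof.* Only dimensions $1\le w<b/K$ need attention. We may thus assume $r>1000J$, which gives $w\le r/16$ and $\ln b\le r/64$.

Let $E_i=\ker G_i$, with $G_i$ independent $r\times b$ Gaussian matrices. By Theorem 3, all $\|G_i\|\le3\sqrt b$ except with probability $be^{-b/2}$.

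For an isometry $T:\mathbb R^w\to\mathbb R^b$, call $i$ *bad* if $\sigma_{\min}(G_iT)<\sqrt r/2$. By Theorem 3, each $i$ is bad with probability at most $e^{-r/32}$, independently. The isometries have a $\delta$-net in operator norm of size at most $(1+2/\delta)^{bw}\le(25\sqrt J)^{bw}$. The probability that some net point has at least $Kw$ bad indices is at most
$$(25\sqrt J)^{bw}\,b^{Kw}e^{-Kwr/32}\le e^{wr(2J^2-K/64)}\le e^{-wr}.$$
Since $be^{-b/2}+\sum_{w\ge1}e^{-wr}<1$, we can fix full-rank matrices $G_i$ avoiding all these events.

Let $\mathcal W$ be the range of an isometry within $\delta$ of a net point $T$, and let $i$ not be bad for $T$. Every unit vector $z\in\mathcal W$ satisfies $\|G_iz\|\ge\sqrt r/2-3\sqrt b\,\delta=\sqrt r/4$. Hence $\operatorname{dist}(z,E_i)\ge\|G_iz\|/\|G_i\|\ge\delta$. ∎

Let $v_{i1},\dots,v_{is}$ be an orthonormal basis of $E_i$, and let $e_1,\dots,e_b$ be the standard basis.

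**Lemma 2 (Packing).** There is a continuous map $H:[-1,1]^{b\times s}\to\mathbb R^{b\times b}$ with $v_{ij}^{\mathsf T}H(y)e_i=y_{ij}$ for all $i,j$. It can be chosen to satisfy either one of the following.

(i) $\|H(y)\|\le CJ^3\sqrt b$.

(ii) $\|H(y)\|\le CJ^3\sqrt b\log b$ and $\|H(y)-H(y')\|\le CJ^3\,b\log b\,\max_{ij}|y_{ij}-y'_{ij}|$.

*Proof.* Let $\mathcal E$ be the space of matrices whose $i$-th column lies in $E_i$ for every $i$. Let $P$ be the orthogonal projection onto $\mathcal E$, which acts column by column. The matrix $Y=s^{-1/2}\sum_{ij}y_{ij}v_{ij}e_i^{\mathsf T}$ lies in $\mathcal E$ and has columns of norm at most $1$. We will find $\tilde H$ with $P\tilde H=Y$, and set $H=\sqrt s\,\tilde H$.

(i) Let $Z\in\mathcal E$ have sorted column norms $\alpha_1\ge\alpha_2\ge\cdots$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. For $0\le w<b/K$, let $\mathcal W$ be spanned by its first $w$ left singular vectors. Every column is within $\sigma_{w+1}$ of $\mathcal W$. By Lemma 1, one of the $Kw+1$ longest columns belongs to an $E_i$ that is not close to $\mathcal W$. Therefore $\sigma_{w+1}\ge\delta\alpha_{Kw+1}$, and
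$$\sum_i\alpha_i\le K\sum_{0\le w<b/K}\alpha_{Kw+1}\le\frac K\delta\sum_j\sigma_j .$$
It follows that
$$\langle Z,Y\rangle\le\sum_i\alpha_i\le\max_{\|A\|\le K/\delta}\langle Z,PA\rangle\qquad\text{for all }Z\in\mathcal E.$$
By convex separation, $Y=PA$ for some $A$ with $\|A\|\le K/\delta$.

To make the choice continuous, cover the compact set of possible $Y$ by finitely many open operator-norm balls of radius $1$, with centres $Y^{(\nu)}$ in that set. Choose such a preimage $A^{(\nu)}$ for each centre, and a subordinate partition of unity $\varphi_\nu$. Then
$$\tilde H=\sum_\nu\varphi_\nu(Y)\,\big(A^{(\nu)}+Y-Y^{(\nu)}\big)$$
satisfies $P\tilde H=Y$ and $\|\tilde H\|\le K/\delta+1$.

(ii) Let $\tau=\sqrt{2K}$, and let $\operatorname{clip}$ replace each singular value $\sigma$ by $\min(\sigma,\tau)$. This is the Frobenius nearest-point map onto the convex set $\{\|A\|\le\tau\}$. Hence both $\operatorname{clip}$ and $\mathrm{id}-\operatorname{clip}$ are $1$-Lipschitz in $\|\cdot\|_F$. Define
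$$Y_0=Y,\qquad S_t=Y_t-\operatorname{clip}(Y_t),\qquad Y_{t+1}=PS_t .$$
The matrix $S_t$ is $Y_t$ multiplied on the left by a contraction. By induction, all columns of $Y_t$ and $S_t$ have norm at most $1$.

The range of $S_t$ has dimension at most $\|Y_t\|_F^2/\tau^2$, so it is close to at most $\|Y_t\|_F^2/2$ of the $E_i$. On every other column, $P$ multiplies the squared norm by at most $1-\delta^2$. Thus
$$\|Y_{t+1}\|_F^2\le(1-\delta^2)\|S_t\|_F^2+\frac{\delta^2}2\|Y_t\|_F^2\le\Big(1-\frac{\delta^2}2\Big)\|Y_t\|_F^2 .$$
Since $\|Y_0\|_F^2\le b$, at $t_*=\lceil2\delta^{-2}\ln b\rceil$ we have $\|Y_{t_*}\|_F\le1\le\tau$, and so $Y_{t_*+1}=0$.

Put $\tilde H=\sum_{t=0}^{t_*}\operatorname{clip}(Y_t)$. The identity $P\operatorname{clip}(Y_t)=Y_t-Y_{t+1}$ gives $P\tilde H=Y$. Each summand has norm at most $\tau$ and is $1$-Lipschitz in $Y$ for $\|\cdot\|_F$. Therefore $\|H\|\le(t_*+1)\tau\sqrt b$ and
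$$\|H(y)-H(y')\|_F\le(t_*+1)\|y-y'\|_F\le(t_*+1)\,b\max_{ij}|y_{ij}-y'_{ij}|.$$
Finally, $t_*=O(J\log b)$ and $\tau=O(J)$. ∎

Next consider complex matrices made of $J\times J$ blocks of size $b\times b$. For a strictly block lower triangular $Z$, write $|Z|=\max_{l>j}\|Z_{lj}\|$.

**Lemma 3 (Completion).** For every such $Z$ with $|Z|\le1/(2J^4)$, there is a unitary $\mathcal V(Z)$ with $\mathcal V(Z)^J=I$ and $\mathcal V(Z)_{lj}=Z_{lj}$ for all $l>j$. Moreover, $\|\mathcal V(Z)-\mathcal V(Z')\|\le J^2|Z-Z'|$.

*Proof.* Let $\omega=e^{2\pi i/J}$ and $\Omega=\bigoplus_{j=1}^J\omega^jI_b$. For a strictly block lower triangular $A$, set $X=A-A^\dagger$, so that $\|X\|\le J|A|$. The unitary
$$e^X\Omega e^{-X}=\Omega+[X,\Omega]+\Psi(X),\qquad \Psi(X)=\sum_{n\ge2}\frac{\operatorname{ad}_X^n\Omega}{n!},$$
has $J$-th power $I$. For $\|X\|,\|X'\|\le t\le1/4$, the series gives
$$\|\Psi(X)-\Psi(X')\|\le2(e^{2t}-1)\|X-X'\|\le6t\|X-X'\|.$$
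The lower blocks of $e^X\Omega e^{-X}$ equal those of $Z$ exactly when
$$A_{lj}=\frac{Z_{lj}-\Psi(X)_{lj}}{\omega^j-\omega^l}\qquad(l>j).$$
Here $|\omega^j-\omega^l|\ge4/J$.

On the ball $|A|\le1/(4J^3)$ we may take $t=1/(4J^2)$. The right-hand side is then Lipschitz in $A$ with constant at most $(J/4)\cdot6t\cdot J<1/2$. At $A=0$ it has norm at most $1/(8J^3)$, so it maps the ball into itself. Its unique fixed point satisfies $|A(Z)-A(Z')|\le(J/2)|Z-Z'|$.

Define $\mathcal V(Z)=e^X\Omega e^{-X}$ at this fixed point. The last claim follows from $\|\mathcal V(Z)-\mathcal V(Z')\|\le2\|X-X'\|$. ∎

**Lemma 4 (Retrieval).** Fix unit vectors $u,v$ orthogonal to $|0\rangle$. Consider unitaries $V$ with $V|0\rangle=|0\rangle$ and $\langle v|V|u\rangle=\rho e^{i\theta}$. There are products of $V$, $V^{-1}$ and gates independent of $V$ with the following properties.

(i) Given an odd $N$, one with $2N$ calls equals $e^{i\theta\sigma_z}\oplus I$ whenever $\rho=\sin\frac{\pi}{2N}$.

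(ii) Given $\gamma,\varepsilon\in(0,1]$, one with $O(\gamma^{-1}\log(2/\varepsilon))$ calls is within $\varepsilon$ of $e^{i\theta\sigma_z}\oplus I$ whenever $\rho\ge\gamma$.

*Proof.* Put $\tilde v=e^{i\theta}v$ and write $Vu=\rho\tilde v+\sqrt{1-\rho^2}\,v^\perp$, with $v^\perp$ a unit vector orthogonal to $v$. Let $u^\perp=V^{-1}(\sqrt{1-\rho^2}\,\tilde v-\rho v^\perp)$. Then $V$ maps the plane with basis $(u,u^\perp)$ to the plane with basis $(\tilde v,v^\perp)$ by the matrix $F(\rho)$. The inverse $V^{-1}$ maps it back by the same matrix.

The gates $\Phi_u(\phi)=e^{2i\phi|u\rangle\langle u|}$ and $\Phi_v(\phi)=e^{2i\phi|v\rangle\langle v|}$ fix $|0\rangle$ and act on the respective planes as $e^{i\phi}e^{i\phi\sigma_z}$. For odd $N$, let
$$Q=\Phi_v(\phi_1)V\,\Phi_u(\phi_2)V^{-1}\cdots\Phi_v(\phi_N)V .$$
Then $Q$ fixes $|0\rangle$. Up to a known phase, $\langle\tilde v|Q|u\rangle$ is the top-left entry of $\prod_je^{i\phi_j\sigma_z}F(\rho)$.

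In case (i), take all $\phi_j=\pi/2$. This entry is then $i^N\cos(N\arccos\rho)$, a known number of modulus one. In case (ii), use Theorem 4 with error $\varepsilon^2/18$. Follow $Q$ by a known gate that fixes $|0\rangle$ and sends $v$ to $u$ with the known phase removed. The resulting circuit, still called $Q$, satisfies $Qu=e^{i\theta}u$ in case (i), and $\|Qu-e^{i\theta}u\|\le\varepsilon/3$ in case (ii).

Let $\chi_\theta=|0\rangle-e^{i\theta}u$ and $X_\theta=I-|\chi_\theta\rangle\langle\chi_\theta|$. Then $QX_0Q^{-1}=I-|Q\chi_0\rangle\langle Q\chi_0|$. This equals $X_\theta$ in case (i), and is within $2\sqrt2\,\varepsilon/3<\varepsilon$ of it in case (ii).

The product $X_0X_\theta$ is $\operatorname{diag}(e^{i\theta},e^{-i\theta})$ on the span of $|0\rangle$ and $u$, and the identity on its complement. Conjugating $X_0QX_0Q^{-1}$ by a gate that fixes $|0\rangle$ and sends $u$ to $|1\rangle$ finishes the proof. ∎

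**Proof of Theorem 1.** *Layout.* Take
$$J=\lceil4/\eta\rceil,\qquad r=\min\big\{\lceil m/d\rceil,\ \lfloor(d-2)/J^2\rfloor\big\},\qquad D=Jb=J^2r .$$
The hypotheses give $J\ge8$, $d\ge2J^3$ and $1\le r\le2m/d$.

Reserve the levels $|0\rangle,|1\rangle$. From the remaining levels form $\lfloor(d-2)/D\rfloor\ge d/(4D)$ cells of dimension $D$. A *slot* is a pair $(i,j)$ as in Lemma 2, in one of the strictly lower blocks of a cell. Each cell has
$$\binom J2bs=\frac{D^2}2\Big(1-\frac1J\Big)^2$$
slots. Let $M$ be the total number of slots.

If $r=\lceil m/d\rceil$, then $M\ge dD/32\ge m$. Otherwise $D\ge d-2J^2\ge d(1-1/J)$, and $M\ge\frac12d^2(1-1/J)^4\ge\frac12(1-\eta)d^2$. Thus $M\ge m$ under the hypothesis of (a), and $M\ge\lceil m/2\rceil$ under that of (b).

*Storage.* Assign to each slot $\mu$ a complex number $\xi_\mu$ with $|\xi_\mu|\le1$. Fill each lower block with $\gamma\,[H(\operatorname{Re}\xi)+iH(\operatorname{Im}\xi)]$, using the slots of that block. Complete every cell by Lemma 3, and let $V$ act as the identity on all other levels.

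We use Lemma 2(i) for parts (a) and (b), and Lemma 2(ii) for part (c). In either case the blocks have norm at most $C\gamma J^4B$, where for (c) we use $\Lambda\le\sqrt{m/d}$. Lemma 3 therefore applies whenever
$$\gamma\le\gamma_0:=\frac1{C_1J^8B},$$
with $C_1$ a large absolute constant.

The resulting $V$ depends continuously on $\xi$, fixes $|0\rangle$ and $|1\rangle$, and satisfies $V^{-1}=V^{J-1}$. For each slot there are fixed unit vectors $u_\mu,v_\mu$, orthogonal to $|0\rangle$ and $|1\rangle$, with
$$\langle v_\mu|V|u_\mu\rangle=\gamma\,\xi_\mu .$$
Unused slots are set to zero below.

*Part (a).* Put $\xi_k=e^{i\pi x_k/2}$ for $k\le m$. Let $\gamma=\sin\frac\pi{2N}$, with $N$ the least positive odd integer for which $\gamma\le\gamma_0$. Lemma 4(i) yields $g(x_k)\oplus I$ exactly. After replacing each $V^{-1}$ by $V^{J-1}$, the depth is at most $2NJ=O(J^9B)$.

*Part (b).* Put $\gamma=\gamma_0$. We store two coordinates per slot, setting $x_{m+1}=0$ if $m$ is odd. With $t=\tan(\pi x_{2\mu-1}/8)$ and $t'=\tan(\pi x_{2\mu}/8)$, both in $[0,1/2]$, let
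$$\xi_\mu=\frac{t'(1-t)+it(1+t')}{1+tt'} .$$
Then $|\xi_\mu|\le1$, and
$$1+\xi_\mu=\frac{(1+t')(1+it)}{1+tt'},\qquad 1+i\xi_\mu=\frac{(1-t)(1+it')}{1+tt'} .$$
These two numbers have modulus at least $2/5$, and arguments $\pi x_{2\mu-1}/8$ and $\pi x_{2\mu}/8$. For $\zeta\in\{1,i\}$, the unit vectors
$$u=\frac{\sqrt\gamma\,|1\rangle+\zeta u_\mu}{\sqrt{1+\gamma}},\qquad v=\frac{\sqrt\gamma\,|1\rangle+v_\mu}{\sqrt{1+\gamma}}$$
satisfy $\langle v|V|u\rangle=\gamma(1+\zeta\xi_\mu)/(1+\gamma)$, which has modulus at least $\gamma/5$.

Apply Lemma 4(ii) with error $\varepsilon/4$ and repeat the circuit four times. This gives $g(x_k)\oplus I$ to error $\varepsilon$ in depth $O(J^9B\log(2/\varepsilon))$. The encoding itself does not depend on $\varepsilon$.

*Part (c).* In both constructions, $x\mapsto\xi$ is $C$-Lipschitz for the maximum norms. By Lemmas 2(ii) and 3, the Lipschitz constant of $V$ is at most
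$$C\gamma J^5\,b\log b\le C\gamma_0J^7\,\frac md\log\frac{2m}d=C\gamma_0J^7B\Lambda\le\Lambda,$$
once $C_1$ is large enough. ∎

## C. Proof of Theorem 2

Put $n=d^2$ and identify $\mathbb C^{d\times d}$ with $\mathbb R^{2n}$, with coordinates $w_1,\dots,w_{2n}$ and the real Frobenius inner product.

An $L$-query readout $p$ has two standard properties [14, 15]. It is the restriction to $U(d)$ of a real polynomial of degree at most $2L$, and
$$|p(W)-p(W')|\le L\|W-W'\|\le L\|W-W'\|_F. \tag{C1}$$
For (C1), replacing the calls one at a time moves the final state by at most $L\|W-W'\|$. The Euclidean distance between two pure states bounds both their trace distance and the difference of any amplitude.

**Lemma 5 (Volume of the image).** Let $m\le n$ and $L\ge1$, and let $\mathbf p=(p_1,\dots,p_m)$ consist of $L$-query readouts. Then
$$\operatorname{vol}\mathbf p(U(d))\le(32L)^n\Big(\frac{2\pi ed}m\Big)^{m/2}.$$

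*Proof.* We first find an $m$-dimensional manifold that covers almost all of the image. Let $H_1,\dots,H_n$ be a basis of the Hermitian matrices, so that the $iWH_a$ form a basis of the tangent space of $U(d)$ at $W$. For $\ell\in\mathbb R^{2n}$, let $\Gamma\subset\mathbb R^{2n}\times\mathbb R^m$ be the set of solutions $(W,\lambda)$ of
$$W^\dagger W=I,\qquad\Big\langle\ell+\sum_k\lambda_k\nabla p_k(W),\ iWH_a\Big\rangle=0\quad(a=1,\dots,n). \tag{C2}$$

Unitarity amounts to $n$ real quadratic equations, with independent differentials on $U(d)$. For unitary $W$, the other $n$ expressions have surjective derivative with respect to $\ell$. By the parametric form of Sard's theorem, we can fix $\ell$ so that all $2n$ equations have independent differentials along $\Gamma$. Then $\Gamma$ is a smooth manifold of dimension $m$, or is empty.

Let $y\in\mathbf p(U(d))$ be a regular value of $\mathbf p|_{U(d)}$. The function $\langle\ell,\cdot\rangle$ attains its minimum on the compact fibre over $y$. The Lagrange condition at a minimizer is (C2). By Sard's theorem, the map $(W,\lambda)\mapsto\mathbf p(W)$ on $\Gamma$ therefore covers almost all of $\mathbf p(U(d))$. The area formula gives
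$$\operatorname{vol}\mathbf p(U(d))\le\int_\Gamma|dp_1\wedge\dots\wedge dp_m| .$$

By (C1), the differential $dp_k$ on the tangent space of $U(d)$ is represented by a vector of $\mathbb R^{2n}$ of length at most $L$. By Hadamard's inequality, all $m\times m$ minors of the matrix of these vectors are at most $L^m$ in modulus. For a set $S$ of $m$ coordinates, write $w_S$ for the corresponding projection and $dw_S$ for the wedge of their differentials. Expanding the wedge product and using the area formula again,
$$\operatorname{vol}\mathbf p(U(d))\le L^m\sum_{|S|=m}\int_\Gamma|dw_S|=L^m\sum_{|S|=m}\int_{\mathbb R^m}\#\{(W,\lambda)\in\Gamma:w_S=z\}\,dz .$$

Almost every $z$ is a regular value of $w_S|_\Gamma$. The points counted are then solutions with invertible Jacobian of $2n+m$ equations in $2n+m$ unknowns. The degrees in $(w,\lambda)$ are at most $(2,0)$ for $n$ of the equations, $(2L,1)$ for another $n$, and $(1,0)$ for the last $m$. By Theorem 5, the number of points is at most
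$$2^n\binom nm(2L)^{n-m}\le4^n(2L)^{n-m}.$$

Since $\|W\|_F=\sqrt d$, only $z$ in the ball of radius $\sqrt d$ contribute. This ball has volume at most $(2\pi ed/m)^{m/2}$. There are at most $4^n$ sets $S$. Multiplying these bounds proves the lemma. ∎

**Proof of Theorem 2(a).** Readability forces $L\ge1$. For any $y\in[1/3,2/3]^m$, Theorem 6 applies to $x\mapsto\mathbf p(V(x))-y$. Hence $\mathbf p(U(d))$ contains $[1/3,2/3]^m$.

A smooth image of an $n$-dimensional manifold has measure zero in $\mathbb R^m$ if $m>n$. Therefore $m\le n=d^2$, and Lemma 5 gives
$$3^{-m}\le(32L)^n\Big(\frac{2\pi ed}m\Big)^{m/2}.$$
Rearranging and using $m\le n$,
$$L\ge\frac1{32}\Big(\frac m{18\pi ed}\Big)^{m/(2n)}\ge\frac1{32\sqrt{18\pi e}}\Big(\frac md\Big)^{m/(2n)}.$$
Finally, $32\sqrt{18\pi e}<400$. ∎

**Proof of Theorem 2(b).** Let $u,v$ be independent uniform unit vectors in $\mathbb C^d$. We first show that every matrix $A$ satisfies
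$$\mathbb E\,|\operatorname{Re}\langle u|A|v\rangle|\ge\frac{\|A\|}{2d}. \tag{C3}$$
By unitary invariance we may take $A$ diagonal, with $A_{11}=\|A\|$. Changing the sign of $u_1$ preserves the distribution. By the triangle inequality, the left side of (C3) is thus at least
$$\|A\|\,\mathbb E|\operatorname{Re}\bar u_1v_1|=\|A\|\,\frac2\pi\,(\mathbb E|u_1|)^2.$$
Writing $u$ as a normalized standard complex Gaussian vector $z$ gives $\mathbb E|u_1|=\mathbb E|z_1|/\mathbb E\|z\|\ge\sqrt{\pi/(4d)}$. This proves (C3).

By Rademacher's theorem, $V$ is differentiable almost everywhere. At an interior point of differentiability, $\|\sum_k\pm\partial_kV\|\le\Lambda$ for every choice of signs. Hence $\sum_k|\operatorname{Re}\langle u|\partial_kV|v\rangle|\le\Lambda$ for all unit vectors $u,v$. Averaging and using (C3),
$$\sum_k\|\partial_kV(x)\|\le2d\Lambda\qquad\text{for almost every }x. \tag{C4}$$

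Consider any segment that crosses the cube in direction $k$. By readability and (C1), the values of $V$ at its ends differ by at least $1/(3L)$. Thus $\int_{[0,1]^m}\|\partial_kV\|\,dx\ge1/(3L)$. Summing over $k$ and comparing with (C4) gives $m/(3L)\le2d\Lambda$. ∎

## D. Proof of Corollary 1

(a) The upper bound is Theorem 1(b) with $\eta=1/\ln m$ and $\varepsilon=1/3$. For this $d$ we have $m/d^2=1-O(1/\ln m)$ and $m/d=(1-o(1))\sqrt m$. Theorem 2(a) then gives
$$L_{1/3}(V)\ge\frac1{400}\Big(\frac md\Big)^{1/2-O(1/\ln m)}\ge c\,m^{1/4}.$$

(b) The upper bound is Theorem 1(a) and (c) with $\eta=1/2$, since $L_\varepsilon\le L_0$. The lower bound is Theorem 2(b), since $L_\varepsilon\ge L_{1/3}$. ∎
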